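\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\topk}{\mathrm{top}_k}

\title{Simple, Near-Optimal, Tractable:\\
Conditional Lower Bounds for Arbitrary Classes of Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morgenstern and Roughgarden asked for classes of auctions that are
near-optimal for every product distribution, have small pseudo-dimension,
and admit efficient approximate revenue maximization on a given sample.
Assuming the hardness of Learning with Errors with polynomial modulus, we
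prove that no such class exists for the public project setting with $n$
bidders, even if the two approximations may together lose a factor of
$n^{1/4-\delta}$. Under a planted constraint satisfaction assumption, none
exists for a simple downward-closed setting once the error is below an
absolute constant. For multi-unit auctions with values in a fixed interval
$[1,H]$, such classes do exist for every fixed error $\eps$, with
pseudo-dimension $n^{O(1/\eps^3)}$. If noisy XOR is hard, then for a suitable
number of units this exponent must be polynomial in $1/\eps$.
\end{abstract}

\section{Introduction}

There is a standard way to turn past bids into an auction: fix a class of
auctions, and pick the member that would have earned the most. Morgenstern
and Roughgarden~\cite{MR} showed that this method is statistically sound in
every single-parameter setting, using a class that they called $t$-level
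auctions. They gave no efficient way to optimize over that class. Their main
open question was to find, in various settings, a class $\C$ with three
properties.
\begin{enumerate}
\item \emph{Near-optimality.} For every product distribution over values,
some auction in $\C$ has nearly optimal revenue.
\item \emph{Simplicity.} The pseudo-dimension of $\C$ is small.
\item \emph{Tractability.} Approximate empirical revenue maximization (ERM)
over $\C$ takes polynomial time.
\end{enumerate}

Later work found efficient learning algorithms for independent bidders by a
different route, which optimizes against a product of estimated
marginals~\cite{DHP,GN,GHZ}. That route uses independence in an essential way.
A class with the three properties would give more. Its ERM algorithm would
be near-optimal when bidders are independent, and would still compete with
the whole class when they are not.

Proving that a particular class is hard to optimize does not answer the
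question, because one can try another class. Near-optimality constrains a
class only on product distributions, where learning is easy. On correlated
data its members might seem free to behave in whatever way makes optimization
convenient. We show that they are not.

\subsection{Our Contributions}

Our main result is a negative answer for general single-parameter settings.
In the \emph{public project} setting, either all $n$ bidders are served or
none is. Suppose that a class for this setting has polynomial
pseudo-dimension, earns a $\rho$ fraction of the optimal revenue on every
product distribution over $[0,1]^n$, and has an efficient $\beta$-approximate
ERM algorithm. Assuming that Learning with Errors (LWE) with polynomial
modulus is hard, we prove that
\[
\rho\beta\ \ge\ n^{-1/4+\delta}
\]
is impossible for every constant $\delta>0$ (Corollary~\ref{cor:public}).

Second, we show that an obstruction remains when subsets of feasible sets are
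feasible. If the seller can serve any subset of one of several disjoint
groups, and values lie in $[0,2]$, then no class has all three properties
with error below an absolute constant (Corollary~\ref{cor:dc}). This result
uses a planted constraint satisfaction assumption that generalizes the
hardness of noisy XOR.

Third, we give a positive answer for $k$-unit auctions with values in $[1,H]$
and any fixed $H$ and $\eps$. The pseudo-dimension is $n^{O(1/\eps)}$ for a
single item and $n^{O(1/\eps^3)}$ for every $k$
(Theorem~\ref{thm:upper}). Fourth, if noisy XOR is hard and $H\ge4$, the
exponent must be $\Omega(\eps^{-1/5})$ for a suitable $k$, and cannot be
independent of $\eps$ even for $k=1$ (Corollary~\ref{cor:lower}).

The lower bounds hold for randomized auctions. They also apply to efficient
learners that compete with the class while returning auctions outside it.

The first two results share one idea. If bidders are randomly relabeled, then
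on average an auction tailored to a product distribution sees only how many
bidders of each kind have each value. We construct correlated data whose
counts look like those of a product distribution, provided that the bidders
are sorted into kinds by a secret key. Every near-optimal class must earn high
revenue on such data. Without the key, the data are indistinguishable from
data on which every truthful auction earns less. The proof of the main result,
in Section~\ref{sec:public}, can be read directly after
Section~\ref{sec:prelim}.

\subsection{Related Work}

Morgenstern and Roughgarden~\cite{MR} obtain the first two properties, with
arbitrarily small additive error, in all of the settings studied here.
Gonczarowski and Nisan~\cite{GN} learn near-optimal auctions in polynomial
time for independent bidders in tractable single-parameter settings,
including the public project. Our hard distributions are correlated, so the
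results are consistent. Together they imply that, under LWE, there is a
setting in which independent bidders can be learned efficiently although no
class has all three properties.

Hardness is known for fitting particular formats, such as personalized
reserves~\cite{RW} and menus of bounded size~\cite{DHN}. Dud\'ik et
al.~\cite{Dudik} learn level auctions online, given an ERM oracle. We know of
no earlier computational lower bound that covers every near-optimal class.

Using a learner as a distinguisher goes back to Kearns and Valiant~\cite{KV}.
Its use with random constraint satisfaction is due to Daniely, Linial and
Shalev-Shwartz~\cite{DLS}; see also Daniely~\cite{Daniely}. Lattice
assumptions give hardness for learning halfspaces and their
intersections~\cite{KS,Tiegel}, and Kalai et al.~\cite{KKMS} exploit the
correlation of parity with majority, as we do in Section~\ref{sec:lower}.
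These works fix the class with which the learner competes. The difficulty of
raising revenue for a public project, where bidders are rarely pivotal, is
classical~\cite{MP}.

Our positive result is assembled from known ideas. These are the lookahead
auctions of Ronen~\cite{Ronen}, their optimization by linear
programming~\cite{DFK}, the near-optimality of posted prices with large
supply~\cite{CEGMM,Yan}, and the randomized rounding of~\cite{GN}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Bayesian Auction Design}
A setting is a family of feasible sets of winners. Values are at most a
constant $H$. An \emph{auction} maps a bid profile $v$ to a lottery over
feasible sets, with winning probabilities $x_i(v)$ and expected payments
$p_i(v)\ge0$. We require that, for all bids of the others, truthful bidding
maximizes a bidder's expected utility and makes it nonnegative. Then $x_i$ is
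nondecreasing in $v_i$, and for any values $w_1<\dots<w_\ell$,
\begin{equation}\label{eq:pay}
p_i(w_\ell,v_{-i})\le w_\ell\,x_i(w_\ell,v_{-i})
-\sum_{j<\ell}(w_{j+1}-w_j)\,x_i(w_j,v_{-i}).
\end{equation}
Conversely, a monotone allocation rule on a finite grid defines an auction
with equality in~\eqref{eq:pay}, by rounding bids down to the grid.

Write $\rev_A(v)=\sum_ip_i(v)$ and $\Rev(A,D)=\E_{v\sim D}\rev_A(v)$. Let
$\Rev(\C,D)$ be the supremum of $\Rev(A,D)$ over $A\in\C$, and let $\Opt(D)$
be the supremum over all auctions.

We use the following facts about a product distribution
$F$~\cite{Myerson,Elkind}. Deterministic auctions suffice to approach
$\Opt(F)$. If bidder $i$ has finite support $w_1<w_2<\cdots$, her
\emph{virtual value} is
\[
\phi_i(w_\ell)=w_\ell-(w_{\ell+1}-w_\ell)\Pr[v_i>w_\ell]/\Pr[v_i=w_\ell],
\]
and the right side of~\eqref{eq:pay} has expectation $\E[\phi_ix_i]$. The
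\emph{ironed} virtual value $\bar\phi_i$ is nondecreasing, has mean $w_1$,
and equals $\phi_i$ when $\phi_i$ is nondecreasing. Every auction satisfies
$\E p_i\le\E[\bar\phi_ix_i]$. A deterministic auction attains
$\Opt(F)=\E\max_S\sum_{i\in S}\bar\phi_i$, where $S$ ranges over feasible sets.

\paragraph{Pseudo-Dimension and Efficient Learning}
A class $\C$ is a sequence of sets of auctions indexed by $n$, and its
properties are required for all large $n$. Its pseudo-dimension is that of the
functions $\rev_A$. This is at most $\log_2|\C|$, and at most the dimension of
any vector space containing these functions~\cite{AB}. Algorithms may be
randomized. They always output an auction, as a program that computes its
allocations and payments in polynomial time.
\begin{itemize}
\item $\C$ is \emph{$(\rho,\xi)$-expressive} if
$\Rev(\C,F)\ge\rho\,\Opt(F)-\xi$ for every product distribution $F$.
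\item A \emph{$\beta$-ERM algorithm} takes any list of profiles and runs in
polynomial time. With probability at least $9/10$, it returns a member of $\C$
whose average revenue on the list is at least $\beta$ times the supremum over
$\C$.
\item A \emph{$(\beta,\xi)$-learner} takes i.i.d.\ samples from an arbitrary
distribution $D$ and runs in time polynomial in $n$. With probability at least
$2/3$, it returns an auction $A$, not necessarily in $\C$, with
$\Rev(A,D)\ge\beta\,\Rev(\C,D)-\xi$.
\end{itemize}
Here $\rho,\beta\le1$. Uniform convergence to accuracy $\xi/2$~\cite{AB} gives
the following.

\begin{lemma}\label{lem:erm}
If $\C$ has revenues in $[0,B]$, pseudo-dimension $d$, and a $\beta$-ERM
algorithm, then it has a $(\beta,\xi)$-learner using
$O((B/\xi)^2(d\ln(2B/\xi)+1))$ samples, provided that this number is
polynomial in $n$.
\end{lemma}

\paragraph{Hardness Assumptions}
Each assumption says that a \emph{planted} source of samples, which has one
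secret for all of its samples, looks like a \emph{null} source.

\begin{assumption}[LWE with polynomial modulus]\label{as:lwe}
Fix any integer $c\ge2$, and let $q$ be the least prime above $d^c$. A null
sample $(a,b)$ is uniform in $\mathbb Z_q^d\times\mathbb Z_q$. A planted sample
has $a$ uniform and $b=\langle a,s\rangle+e\bmod q$. The errors $e$ and the
coordinates of the secret $s$ are independent centered Gaussians of variance
$d$, rounded to integers. No algorithm with time polynomial in $d$
distinguishes the sources with inverse-polynomial advantage for all large $d$.
\end{assumption}

This is the usual short-secret form of LWE~\cite{ACPS}. It follows from the
worst-case quantum hardness of approximating the shortest vector length in a
lattice within polynomial factors~\cite{Regev}.

\begin{assumption}[Noisy linear constraints]\label{as:csp}
There is $c>0$ such that the following holds for all large $r$ and every fixed
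binary linear code of dual distance at least $r$. A sample is a tuple of
literals, of the same length as the code, on distinct uniformly random
variables out of $N$. In a null sample the signs are uniform. The planted
source has a uniform secret truth assignment. In each of its samples, the
indicator vector of the false literals is a uniform codeword with probability
$1/2$, and a uniform string otherwise. Given $N^{cr}$ samples, no
polynomial-time algorithm distinguishes the sources with advantage bounded
away from zero.
\end{assumption}

For the even-weight code of length $r$, this is the noisy XOR (sparse LPN)
assumption; see~\cite{Alekhnovich,Daniely,BBTV}. The general statement is
stronger, and we need it only in Section~\ref{sec:dc}. Its planted patterns are
$(r-1)$-wise uniform, so it is supported by the lower bounds for statistical
algorithms~\cite{FPV} and sum-of-squares refutations~\cite{KMOW}.

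\paragraph{Two Tools for Arbitrary Auction Classes}
Our reductions convert source samples into i.i.d.\ bid profiles from a
distribution $D$, which may depend on the secret and on coins tossed once at
the start. We ignore the exponentially small error of sampling with real
probabilities.

\begin{lemma}\label{lem:test}
Suppose that $\Opt(D)\le R$ in the null case, for a known $R$. Suppose that in
the planted case $\beta\,\Rev(\C,D)-\xi\ge R+\Gamma$ with probability at least
$\eta$, for a constant $\Gamma>0$. Then a $(\beta,\xi)$-learner using $m$
samples gives a polynomial-time distinguisher with advantage at least
$2\eta/3-e^{-\Omega(n)}$, using $m+n^3$ profiles.
\end{lemma}
\begin{proof}
Run the learner, and accept if its auction averages at least $R+\Gamma/2$ on
$n^3$ fresh profiles. Revenues lie in $[0,Hn]$, so Hoeffding's inequality
applies.
\end{proof}

For the second tool, suppose that the bidders are partitioned into
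\emph{groups}, and that permuting bidders within groups preserves the setting.
Give each bidder a \emph{kind}, $+$ or $-$. The \emph{census} $z(v)$ of a
profile lists the number of bidders with each group, kind and value. Let $\pi$
be a uniformly random permutation that preserves the groups.

\begin{lemma}[Relabeling]\label{lem:relabel}
Let $\C$ be $(\rho,\xi)$-expressive. Let $F$ be a finitely supported product
distribution whose marginals depend only on group and kind. There is a
function $f$ of the census, lying between $0$ and the optimal welfare, such
that
\[
\E_{v\sim F}f(z(v))\ge\rho\,\Opt(F)-\xi
\qquad\text{and}\qquad
\E_\pi\Rev(\C,\pi D)\ge\E_{v\sim D}f(z(v))\quad\text{for every }D.
\]
\end{lemma}
\begin{proof}
The distribution $\pi F$ depends only on the image $T$ under $\pi$ of the set
of $+$ bidders, and $\Opt(\pi F)=\Opt(F)$. For each $T$, choose $A_T\in\C$
attaining $\Rev(\C,\pi F)$. (If the supremum is not attained, replace
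$\rev_{A_T}$ by a pointwise limit, along a subnet, of the revenue functions of
a maximizing sequence. All distributions $D$ in this lemma are understood to
have finite support.)

Set $f(z(v))=\E_\pi\rev_{A_T}(\pi v)$. This is well defined. Two profiles with
the same census differ by a permutation $\tau$ that preserves groups and
kinds, and replacing $\pi$ by $\pi\tau$ changes neither its distribution nor
$T$. Averaging over $v\sim F$ and over $v\sim D$ gives the two inequalities.
\end{proof}

\section{Single-Item and Multi-Unit Auctions}

In the $k$-unit setting, every set of at most $k$ bidders is feasible.
Section~\ref{sec:upper} constructs classes with all three properties.
Section~\ref{sec:lower} shows that, if noisy XOR is hard, the exponent of
their pseudo-dimension has to grow as the error shrinks.

\subsection{A Tractable Class with Small Representation Error}\label{sec:upper}

\begin{theorem}\label{thm:upper}
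Fix $H\ge1$ and a rational $\eps\in(0,1/2)$. Let
$L=1+\lfloor\log_{1+\eps}H\rfloor$ and
$K=\lceil\min\{k,\eps^{-2}\}/\eps\rceil$. The $k$-unit setting with values in
$[1,H]$ has a $(1-2\eps,0)$-expressive class with pseudo-dimension at most
$(nL)^{K+1}$ and a $(1-\eps)$-ERM algorithm.
\end{theorem}

Write $\topk$ for the sum of the $k$ largest entries of a nonnegative vector.
We need a version of the correlation gap bound of~\cite{Yan}.

\begin{lemma}\label{lem:gap}
Let $Y_1,\dots,Y_n\ge0$ be independent and finitely supported. If
$0\le y_{ip}\le\Pr[Y_i=p]$ and $\sum_{i,p}y_{ip}\le k$, then
$\E\,\topk(Y)\ge(1-\frac1{2\sqrt k})\sum_{i,p}p\,y_{ip}$.
\end{lemma}
\begin{proof}
By moving mass to zero, we may assume $\Pr[Y_i=p]=y_{ip}$ for $p>0$. For
$t>0$, the number $N_t$ of indices with $Y_i\ge t$ has mean $\mu_t\le k$ and
variance at most $\mu_t$. With $b=k-\mu_t$,
\[
\E(N_t-k)^+=\frac{\E|N_t-k|-b}{2}\le\frac{\sqrt{\mu_t+b^2}-b}{2}
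=\frac{\mu_t}{2(\sqrt{\mu_t+b^2}+b)}\le\frac{\mu_t}{2\sqrt k}.
\]
For the last step, $u=\sqrt{\mu_t+b^2}+b$ is at least $1/2$, so
$u^2=\mu_t+2bu\ge k$. Now integrate, using
$\topk(Y)=\int_0^\infty\min\{N_t,k\}\,dt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Our auctions round bids down to the set $V$ of the $L$ powers of $1+\eps$ in
$[1,H]$. This lowers the optimal revenue of a product distribution $F$ by a
factor of at most $1+\eps$. To see this, draw $\psi_i(w)$ for each $i$ and
$w\in V$ from $F_i$ conditioned on rounding to $w$, with $\psi_i(w)=w$ if that
event is null. Given a deterministic auction, apply its allocation rule to
$\psi$ of the rounded bids. The new rule is monotone, and its input has
distribution $F$. Each winner's least winning bid in $V$ is at least her
original price divided by $1+\eps$. It therefore suffices to earn
$(1-\eps)\Opt(F)$ when $F$ is supported on $V^n$.

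\medskip\noindent\emph{Small supply, $k\le\eps^{-2}$.}
Order the pairs (bid, index) lexicographically. The \emph{context} of a
profile consists of the set $U$ of the top $K$ bidders and the next pair
$(w,j)$. An auction in our class specifies, for each context, an arbitrary
monotone randomized $k$-unit allocation rule for $U$. Other bidders lose.
(If $n\le K$, take all monotone rules on $V^n$, as a single context.) A member
of $U$ cannot change the context without leaving $U$, so the overall rule is
monotone. Payments are given by equality in~\eqref{eq:pay}.

Revenue depends only on the top $K+1$ pairs. It thus lies in a vector space of
dimension at most $(nL)^{K+1}$. Exact ERM requires one linear program, with at
most $KL^K$ variables, for each context in the sample. In other contexts we
sell nothing.

To bound the representation error, condition on the context and on all bids
outside $U$. The values in $U$ are independent, and their distributions depend
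only on the context. Let $\bar\phi_i$ be the ironed virtual values of these
conditional distributions, so that $\E\bar\phi_i\ge w$. Put
$\Lambda=\E\,\topk((\bar\phi_i-w)^+:i\in U)$. Bidders outside $U$ pay at most
$w$ per unit, so every auction has conditional revenue at most $kw+\Lambda$.

Now choose a uniform $k$-subset $B$ of $U$. Select the at most $k$ bidders of
$U\setminus B$ with the largest positive $\bar\phi_i-w$, and give the
remaining units to members of $B$ in index order. The choice of these members
is independent of their values. The expected virtual welfare is therefore at
least $kw+(1-k/K)\Lambda$. The optimal rule for this context earns at least
that much, and $k/K\le\eps$.

\medskip\noindent\emph{Large supply, $k>\eps^{-2}$.}
An auction assigns prices $p_i\in V\cup\{\infty\}$ and makes offers in
decreasing order of price while supply lasts. Its revenue is the sum of the
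$k$ largest prices with $p_i\le v_i$. The pseudo-dimension is at most
$n\log_2(L+1)$.

In an optimal deterministic auction, bidder $i$ faces a price independent of
$v_i$. Let $z_{ip}$ be the probability that this price is $p$, and let
$y_{ip}=z_{ip}\Pr[v_i\ge p]$. Then $\sum y_{ip}\le k$ and
$\sum p\,y_{ip}=\Opt(F)$. By Lemma~\ref{lem:gap}, independent prices with
marginals $z$ earn at least $(1-\eps)\Opt(F)$, and so does some fixed price
vector.

Given samples $v^1,\dots,v^m$, maximize $\sum_{j,i,p}p\,y^j_{ip}$ subject to
\[
\sum_pz_{ip}\le1,\qquad z_{ip}\ge0,\qquad
0\le y^j_{ip}\le z_{ip}\mathbf 1[v^j_i\ge p],\qquad\sum_{i,p}y^j_{ip}\le k.
\]
This is a relaxation of ERM. By Lemma~\ref{lem:gap}, drawing prices
independently from $z$ retains a $1-\eps$ fraction of its value in
expectation. The distribution of each $N_t$ is computable by dynamic
programming, so conditional expectations make the rounding deterministic.
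\end{proof}

\subsection{The Pseudo-Dimension of Tractable Classes}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{as:csp} holds for even-weight codes, with constant
$c$. Let $r$ be a sufficiently large constant, $1\le k\le r$,
$\gamma=2^{-r}\binom{r-1}{k-1}$, and $0<\eps\le10^{-4}\gamma r^{-9/2}$. In the
$k$-unit setting with values in $[1,4]$, no $(1-\eps,\eps)$-expressive class
has a $(1-\eps,\eps)$-learner using $O(n^{cr/2})$ samples.
\end{theorem}

The proof starts from a distribution with many ties in virtual value. A secret
perturbation forces a near-optimal auction to break these ties in a way that
correlates with a parity.

\begin{proof}
There is a bidder $0$ and one bidder for each of the $2N$ literals. Let
$\theta=1/r$ and $p=r/(2N)$, and let $N\to\infty$. In the product distribution
$F_0$, bidder $0$ has value $4$ with probability $1/(r+1)$ and value $3$
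otherwise. A literal has value $3$ with probability $p$, value $4$ with
probability $\theta p$, and value $1$ otherwise.

For an assignment $s$, obtain $F_s$ by moving mass $\theta p$ away from value
$1$ for each literal. Move it to $3$ if the literal is true and to $4$ if it is
false. Since $2N\theta p=1$, we have $F_0\le(e+o(1))F_s\le3F_s$ pointwise.

\medskip\noindent\emph{What near-optimality forces.}
Under $F_s$, the virtual value at $3$ is $3-\theta/(1+\theta)$ for a true
literal, $3-\theta$ for bidder $0$, and $3-2\theta$ for a false literal. At $4$
it is $4$, and at $1$ it is a common number $1-o(1)$. For $\ell=1,\dots,5$, let
$B_\ell(v)$ be the set of bidders at the top $\ell$ of these five levels. The
gaps between consecutive levels, and between the last level and zero, are at
least $\theta^2/2$.

Choose $A\in\C$ with $\Rev(A,F_s)\ge\Opt(F_s)-5r\eps$. Let $u(v)\ge0$ be its
total slack in~\eqref{eq:pay}, taken over each bidder's support, and put
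\[
d_\ell(v)=\min\{k,|B_\ell|\}-\sum_{i\in B_\ell}x_i(v)\ge0,
\qquad\Delta=u+\sum_\ell d_\ell.
\]
The loss $\Opt(F_s)-\Rev(A,F_s)$ is the expectation of $u$ plus the sum of the
$d_\ell$ weighted by the gaps. Hence $\E_{F_0}\Delta\le\zeta:=30r^3\eps$. Under
$F_0$ the three middle levels coincide and all gaps are at most $3$, so
\begin{equation}\label{eq:base}
\Rev(A,F_0)\ge\Opt(F_0)-3\zeta.
\end{equation}

Call a profile $w$ of the literals a \emph{clause} if exactly $r$ literals, on
distinct variables, have value $3$ and the rest have value $1$. Under $F_0$
this has probability $e^{-r-1}r^r/r!+o(1)\ge1/(8\sqrt r)$. Let $\chi(w)$ be
$-1$ raised to the number of false literals among the $r$. Let $f(w)$ indicate
that fewer than $k$ of them are true. At a profile $v=(v_0,w)$, where $w$ is a
clause,
\[
\rev_A(v)=3k+\mathbf 1[v_0=4](1-x_0(3,w))-(d_1+2d_4+d_5+u)(v)-b(v),
\]
where $b(v)=2\sum_{i\ne0:\,v_i=3}x_i(1,v_{-i})$. Changing one value from $3$ to
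$1$ shows that $\E_{F_0}b\le2kp/(1-p-\theta p)=o(1)$. At $(3,w)$ we have
$B_3\setminus B_2=\{0\}$, so $x_0=f(w)+d_2-d_3$. Since
$F_0(4,w)\le F_0(3,w)$, it follows that
\begin{equation}\label{eq:diff}
\sum_{\text{clauses }w}F_0(4,w)\,
\bigl|\rev_A(4,w)-\rev_A(3,w)-(1-f(w))\bigr|\le3\zeta+o(1).
\end{equation}

\medskip\noindent\emph{The reduction.}
Draw a profile from $F_0$, and output it unless its literals form a clause. If
they do, take a fresh source tuple and a uniform sign $y$. Negate the first
literal if $y=-1$, and let $w$ be the clause on the resulting literals. Output
$(4,w)$ with probability $(1+\kappa y)/(r+1)$, where $\kappa=(-1)^{r-k}$, and
output $(3,w)$ otherwise.

The null source yields exactly $F_0$. With the planted source, $w$ is a uniform
clause and $\E[y\mid w]=\chi(w)/2$. The resulting distribution $D_s$ thus moves
signed mass $\kappa\chi(w)F_0(4,w)/2$ from $(3,w)$ to $(4,w)$. For a uniform
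clause,
\[
\E[\kappa\chi(1-f)]=-\kappa\,2^{-r}\sum_{j<k}(-1)^{r-j}\binom rj=\gamma.
\]
Put $g=\gamma/(32r^{3/2})$. By~\eqref{eq:base} and~\eqref{eq:diff},
$\Rev(A,D_s)\ge\Opt(F_0)+g-\frac92\zeta-o(1)$. Revenues are at most $4r$, so
\[
(1-\eps)\Rev(\C,D_s)-\eps\ge\Opt(F_0)+g-140r^3\eps-o(1)\ge\Opt(F_0)+g/2.
\]
The number $\Opt(F_0)$ is computable in polynomial time. Lemma~\ref{lem:test}
now gives a distinguisher using $O(n^{cr/2})+n^3\le N^{cr}$ tuples, a
contradiction.
\end{proof}

Apply Lemma~\ref{lem:erm} with $B=4k$. Taking $r=2k-1$, for which
$\gamma=\Omega(r^{-1/2})$, or taking $k=1$, for which $\gamma=2^{-r}$, gives
the following.

\begin{corollary}\label{cor:lower}
Under the assumption of Theorem~\ref{thm:lower}, there is $c'>0$ such that the
following holds for all small $\eps$. Consider a $(1-\eps,\eps)$-expressive
class of $k$-unit auctions for values in $[1,4]$ that has a $(1-\eps)$-ERM
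algorithm. For a suitable $k=\Theta(\eps^{-1/5})$, its pseudo-dimension is not
$O(n^{c'\eps^{-1/5}})$. For $k=1$, it is not $O(n^{c'\log(1/\eps)})$.
\end{corollary}

\section{Downward-Closed Settings}\label{sec:dc}

In the \emph{exclusive groups} setting there are $\sqrt n$ groups of $\sqrt n$
bidders, and a set is feasible if it lies within one group.

\begin{theorem}\label{thm:dc}
Under Assumption~\ref{as:csp}, there is an absolute constant $\eps_0>0$ such
that, in the exclusive groups setting with values in $[0,2]$, no
$(1-\eps_0,1)$-expressive class has a $(1-\eps_0,1)$-learner.
\end{theorem}

We use a distribution whose optimal auction serves a group with a very unusual
census. The reduction conceals most such groups among ordinary ones.

\paragraph{Parameters.}
Suppose that a learner uses at most $n^C$ samples, where $C\ge3$. Fix a large
$r>2C/c$, then a large integer $K$, and finally let $N\to\infty$, with
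$\sqrt n=4N$. Asymptotic notation in this section refers to $K\to\infty$, after
the limit in $N$.

Fix a linear code of length $600K$, dimension $O(r\log K)$ and dual distance at
least $r$, whose nonzero words have relative weight $1/2+o(1)$. A random
generator matrix with $\lceil2r\log_2(600K)\rceil$ rows has these properties,
by union bounds over small sets of columns and over messages. A planted tuple
has all of its literals true with a known probability $\alpha=e^{-o(K)}$.

Write the census of a group as $z=(z_{+1},z_{-1},z_{+2},z_{-2})$, indexed by
kind and nonzero value. In these coordinates, let
\[
\mu=(2,1,1,1),\quad\phi=(\tfrac12,0,2,2),\quad
z^*=(8,1,256,256),\quad z^\circ=(\tfrac92,\tfrac92,256,256).
\]
With $t=\ln16$, we have $z^*_\tau=\mu_\tau e^{t\phi_\tau}$ and
$\phi\cdot z^*=1028$. Let $P$ and $P^*$ be the distributions of independent
Poisson counts with means $K\mu$ and $Kz^*$. Define
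\[
I(x)=\sum_\tau\bigl(x_\tau\ln(x_\tau/\mu_\tau)-x_\tau+\mu_\tau\bigr),
\qquad G=\lceil e^{KI(z^*)}\rceil.
\]
By Stirling's formula, $P(z)=e^{-KI(z/K)+o(K)}$ uniformly for bounded $z/K$.
Direct calculation gives
\begin{equation}\label{eq:tilt}
P(z)e^{t\phi\cdot z}=e^{K(1028t-I(z^*))}P^*(z).
\end{equation}

Let $B(x,a)=\{z:\|z-Kx\|_\infty\le aK\}$. Choose the following positive
absolute constants in order. The inequalities are to hold for all large $K$.
\begin{enumerate}
\item Choose $a_0<1$ with $P(z)\ge e^{K/2}/G$ on $B(z^\circ,a_0)$. This is
possible because $I(z^*)-I(z^\circ)=8\ln4-\frac92\ln\frac{81}8>0.6$.
\item Choose $\delta<1/4$ smaller than the exponents $c_1,c_2$ in two tail
bounds below. These depend only on $a_0$.
\item Choose $a<1/5$ with $P(z)\le e^{\delta K/3}/G$ and
$P^*(z)\ge e^{-\delta K/3}$ on $B(z^*,2a)$.
\item Choose $\kappa<1$ with
$P^*(\|z-Kz^*\|_\infty>aK-1)\le e^{-(10t+1)\kappa K}$.
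\end{enumerate}
Set $\gamma=\kappa a/t$ and $\eps_0=\gamma/10^4$. Finally, put
\[
w(z)=\exp\Bigl(-\kappa\min\bigl\{aK,(2aK-\|z-Kz^*\|_\infty)^+\bigr\}\Bigr),
\quad p=\frac{e^{\delta K}}G,\quad\lambda=\frac{1-p}{\sum_zP(z)w(z)}.
\]
The weight $w$ equals $1$ outside $B(z^*,2a)$, which has $O(K^4)$ points.
Hence $\sum_zP(z)(1-w(z))\le p$ and $\lambda\le1$.

\paragraph{The reduction.}
Only $G$ groups are used, and all other bidders have value $0$. Each used group
has $N$ \emph{public} bidders of each kind, and one bidder for each of the $2N$
literals. A literal has kind $+$ if it is true under the secret. We generate
the groups independently, in one of two modes. Unspecified values are $0$.

In the \emph{open} mode, choose $z$ with probability $\lambda P(z)w(z)$, for a
total probability of $1-p$. Realize this census on uniformly random public
bidders. If its total exceeds $N$, leave all values at $0$.

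In the \emph{covert} mode, which has probability $p$, draw independent Poisson
counts $n_1,n_2$ with means $9K$ and $512K$. Write $R(n_1,n_2)$ for their
probability. If $n_1+n_2>600K$, leave all values at $0$. Otherwise form a list
of $n_1$ ones and $n_2$ twos, and give each entry a target kind as follows. For
each $z$ with these value totals, with probability
\[
g(z)=\frac{\lambda P(z)(1-w(z))}{p\,\alpha\,R(n_1,n_2)}
\]
choose targets that realize $z$. With the remaining probability, choose the
targets by fair coins. This is well defined, since $R(n_1,n_2)\ge P^*(z)$ gives
$\sum_zg(z)\le O(K^4)e^{-\delta K/3}/\alpha<1$.

Then take a fresh source tuple, shuffle it, and match its first $n_1+n_2$
literals to the list. Negate each literal whose target is $-$, and assign the
listed values to the resulting literals. If the tuple was all true, every
target is met.

Call the distribution of the whole profile $D$. The reduction draws $\pi$ once
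and outputs samples from $\pi D$.

\begin{lemma}\label{lem:dcnull}
With the null source, $\Opt(D)\le(1028-\gamma)K+2$.
\end{lemma}
\begin{proof}
By~\eqref{eq:pay}, a bidder pays nothing at value $0$, at most
$x_i(1,v_{-i})$ at value $1$, and at most $2x_i(2,v_{-i})-x_i(1,v_{-i})$ at
value $2$. In a profile of positive probability, give her score $0$ at value
$0$, score $(1-D(2,v_{-i})/D(1,v_{-i}))^+$ at value $1$, and score $2$ at value
$2$. Collecting coefficients of $x_i$ shows that revenue is at most the
expected largest total score of a group. If $W$ is the total score of one
group and $\theta=(1028-\gamma)K$, then
\[
\Opt(D)\le\theta+G\,\E(W-\theta)^+.
\]
Raising a value from $1$ to $2$ preserves the mode and the number of nonzero
values, so the truncations do not affect these probability ratios.

In the covert mode the literals are uniform regardless of the targets, and the
ratio is $512/9>1$. Hence $W\le2n_2$. A Poisson tail bound gives
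$\E(2n_2-1027K)^+\le e^{-c_1K}$. This mode therefore contributes at most
$e^{(\delta-c_1)K}=o(1)$ to $G\,\E(W-\theta)^+$.

In the open mode, the ratio for a bidder of kind $\sigma$ is
$(\mu_{\sigma2}/\mu_{\sigma1})\,w(z')/w(z)$, where $z'$ is the new census. Her
score is at most $\phi_{\sigma1}+\kappa$. It equals $\phi_{\sigma1}$ unless
$aK-1<\|z-Kz^*\|_\infty<2aK+1$, in which case there are at most $10K$ bidders
of value $1$. By~\eqref{eq:tilt} and the choice of $\kappa$,
\[
\sum_zP(z)w(z)e^{tW}\le e^{K(1028t-I(z^*))}
\bigl(e^{-\kappa aK}+e^{10t\kappa K}e^{-(10t+1)\kappa K}\bigr)
\le\frac{4e^{t\theta}}G.
\]
Since $x^+\le e^{tx}/t$, this mode contributes at most $4/t<3/2$.
\end{proof}

\begin{lemma}\label{lem:dcplanted}
With the planted source, for every secret, the joint distribution of the $G$
censuses is within total variation distance $o(1)$ of $P^{\otimes G}$.
\end{lemma}
\begin{proof}
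The truncation of the open mode disappears as $N\to\infty$. Call a covert group
a \emph{hit} if its targets were chosen through $g$ and its tuple was all true.
Call it a \emph{miss} otherwise. Hits give census $z$ probability
$\lambda P(z)(1-w(z))$. Open groups and hits thus contribute exactly
$\lambda P$, and misses have probability at most $p$.

A covert group is a miss with census outside $B(z^\circ,a_0)$ with probability
at most $e^{-c_2K}$. Indeed, $n_1$ and $n_2$ are exponentially concentrated at
$9K$ and $512K$. If the targets are coin tosses, or the truth pattern is drawn
as a uniform string, then the actual kinds are independent fair signs. Any
other untruncated miss has a shuffled nonzero codeword as its truth pattern.
Among the entries with a given value and target, the number of true literals
is then hypergeometric, with mean a $1/2+o(1)$ fraction of those entries.
Hoeffding's inequality, with or without replacement, gives the bound.

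Replace misses outside $B(z^\circ,a_0)$ by draws from $P$. This changes the
joint distribution by at most $Gpe^{-c_2K}=o(1)$. A single census now has
distribution $(1-p')P+p'Q$, where $p'\le p$ and $Q$ is supported on
$B(z^\circ,a_0)$. Its $\chi^2$-divergence from $P$ is at most
$p^2\sum_zQ(z)^2/P(z)\le p^2Ge^{-K/2}$. For $G$ independent copies the
divergence is at most $\exp(e^{(2\delta-1/2)K})-1=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dc}]
Fix the secret. Let $F$ be the product distribution in which a bidder of kind
$\sigma$ in a used group has value $v\in\{1,2\}$ with probability
$\mu_{\sigma v}K/(2N)$. All remaining mass is at $0$. The censuses converge to
$P^{\otimes G}$, and the virtual values at nonzero values are $\phi$.

If $x$ is obtained by slightly lowering the last coordinate of $z^*$, then
$I(x)<I(z^*)$. So with probability $1-o(1)$ some group has census
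$\lfloor Kx\rfloor$. It follows that $\Opt(F)\ge(1028-o(1))K$.

Take $f$ from Lemma~\ref{lem:relabel}. Under $F$, the optimal welfare has
second moment $O(K^2)$, by a Chernoff bound and $\ln G=O(K)$.
Lemma~\ref{lem:dcplanted} and the Cauchy--Schwarz inequality give
\[
\E_\pi\Rev(\C,\pi D)\ge\E_Df\ge\E_Ff-o(K)\ge(1028-\gamma/5)K.
\]
The expected welfare under $D$ is bounded independently of $N$. Hence
$\Rev(\C,\pi D)\ge(1028-\gamma/4)K$ with probability bounded away from zero as
$N\to\infty$. In that event,
\[
(1-\eps_0)\Rev(\C,\pi D)-1\ge(1028-\gamma/2)K.
\]
Lemmas~\ref{lem:test} and~\ref{lem:dcnull} now give a distinguisher using at
most $G(n^C+n^3)\le N^{cr}$ tuples, a contradiction.
\end{proof}

Together with Lemma~\ref{lem:erm}, this gives the following.

\begin{corollary}\label{cor:dc}
Under Assumption~\ref{as:csp}, in the setting of Theorem~\ref{thm:dc}, no
$(1-\eps_0,1)$-expressive class has both polynomial pseudo-dimension and a
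$(1-\eps_0)$-ERM algorithm.
\end{corollary}

\section{General Single-Parameter Settings}\label{sec:public}

We now prove the main result. In the public project setting the feasible sets
are $\emptyset$ and $\{1,\dots,n\}$, so all bidders have the same winning
probability $x(v)$.

\begin{theorem}\label{thm:public}
Suppose that Assumption~\ref{as:lwe} holds. Fix $\delta\in(0,1/4]$, and let
$\rho(n)\beta(n)\ge n^{-1/4+\delta}$. In the public project setting with values
in $[0,1]$, no $(\rho,1)$-expressive class has a $(\beta,1)$-learner.
\end{theorem}

All values in the proof are $0$ or $1$. A bidder pays only when she is pivotal.
To earn high revenue, a seller therefore looks for a large set of bidders whose
number of zeros is predictable. Our data contain such a set, and the LWE secret
determines its members.

\paragraph{The reduction.}
Use Assumption~\ref{as:lwe} with $c\ge2/\delta$, and set $h=2d^2q$ and
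$n=2h^2$. For each $j\in\{1,\dots,d\}$, $\ell\in\{1,\dots,2d\}$ and
$\sigma\in\{\pm1\}$, create a block $B_{j\ell\sigma}$ of $2q$ bidders. The
blocks contain $4h$ bidders in total. Split the others into sets $P$ and $Q$ of
size $h^2-2h$ each.

Convert a source sample $(a,b)$, with $a\in\{0,\dots,q-1\}^d$, into a profile
as follows.
\begin{enumerate}
\item Draw $e'$ uniformly from $\{-d,\dots,d\}$ and $J$ uniformly from
$\{-d^2,\dots,d^2-1\}$. Set
\[
y=((b-e')\bmod q)+qJ\ \in[-h/2,h/2).
\]
This is a guess for the integer $\langle a,s\rangle$.
\item Independently draw $Z\sim\mathrm{Bin}(h^2,4/h)$ and
$Z'\sim\mathrm{Bin}(h^2,1/2)$. If either lies outside $[2h,h^2-2h]$,
\emph{abort} and output the all-zero profile. This has probability
$e^{-\Omega(h)}$.
\item Give value $0$ to the first $q+\sigma a_j$ bidders of each
$B_{j\ell\sigma}$, to $U=Z-h-2y$ uniformly random bidders of $P$, and to
$W=Z'-h+2y$ uniformly random bidders of $Q$. All other values are $1$.
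\end{enumerate}
Call the resulting distribution $D$. The reduction draws a uniform permutation
$\pi$ of all bidders once and outputs samples from $\pi D$.

\begin{lemma}\label{lem:pubnull}
With the null source, $\Opt(D)\le8h$.
\end{lemma}
\begin{proof}
Fix an auction. Aborted profiles earn nothing, and the bidders in the blocks
pay at most $4h$ in total.

With the null source, $y$ is uniform on $h$ integers and independent of $a$.
Let $\nu(u,w)$ be the probability that there is no abort and $(U,W)=(u,w)$. Let
$\bar x(u,w)$ be the average of $x(v)$ over $a$ and over the placements of $u$
zeros in $P$ and $w$ zeros in $Q$. This function takes values in $[0,1]$ and is
nonincreasing in both arguments.

By~\eqref{eq:pay}, $p_i(v)\le v_i(x(v)-x(0,v_{-i}))$. Given $(u,w)$ with
$u<|P|$, the bidders of $P$ thus pay at most
$(|P|-u)(\bar x(u,w)-\bar x(u+1,w))$ in expectation. When $u=|P|$ they pay
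nothing. The differences are nonnegative and telescope. So the revenue from $P$
is at most $h^2\sum_w\max_u\nu(u,w)$. Likewise, the revenue from $Q$ is at most
$h^2\sum_u\max_w\nu(u,w)$.

We have
\[
\nu(u,w)\le\frac1h\sum_y\Pr[Z=u+h+2y]\,\Pr[Z'=w+h-2y],
\]
and the distribution of $Z'$ is unimodal, with all point masses at most $1/h$.
Bounding the second factor by $1/h$ gives $\sum_u\max_w\nu(u,w)\le1/h$.
Summing the first factor over $y$ instead gives
\[
\sum_w\max_u\nu(u,w)\le\frac1h\sum_w\ \max_{w\le z\le w+2h}\Pr[Z'=z]
\le\frac1h\Bigl(1+2h\cdot\frac1h\Bigr)=\frac3h.
\]
The second inequality holds because $2h+1$ of the windows contain the mode, and
every other window has its maximum at the endpoint nearest the mode. The total
revenue is at most $4h+3h+h$.
\end{proof}

\begin{lemma}\label{lem:pubplanted}
Let $\C$ be $(\rho,1)$-expressive, with $\rho\ge n^{-1/4}$. With the planted
source, for large $d$ and every secret $s\in\{-d,\dots,d\}^d$,
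\[
\E_\pi\Rev(\C,\pi D)\ge\frac{\rho h^{3/2}}{300d^3}.
\]
\end{lemma}
\begin{proof}
Choose signs $\sigma_{j\ell}$ with $\sum_\ell\sigma_{j\ell}=2s_j$. Give kind
$+$ to $P$ and to the blocks $B_{j\ell\sigma_{j\ell}}$, and kind $-$ to
everyone else. Each kind has $h^2$ bidders. Let $F$ be the product distribution
on $\{0,1\}^n$ in which a $+$ bidder is zero with probability $4/h$, and a $-$
bidder with probability $1/2$. Treat all bidders as one group, so that a census
is a pair of zero counts. Under $F$ it is distributed as $(Z,Z')$.

We first bound $\Opt(F)$. By Chebyshev's inequality, $|Z-4h|\le4\sqrt h$ with
probability at least $3/4$. Some integer $z\le8h$ therefore has
$\Pr[Z=z]\ge1/(12\sqrt h)$. Serve everyone if at most $z$ of the $+$ bidders
bid below $1$. When exactly $z$ do, the other $h^2-z$ are pivotal and pay $1$
each. Thus $\Opt(F)\ge h^{3/2}/24$.

Now consider a profile from $D$ with no abort. The $+$ blocks contain
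$\sum_{j,\ell}(q+\sigma_{j\ell}a_j)=h+2\langle a,s\rangle$ zeros, and the $-$
blocks contain $h-2\langle a,s\rangle$. The census is therefore
\[
\bigl(Z+2(\langle a,s\rangle-y),\ Z'-2(\langle a,s\rangle-y)\bigr).
\]
We have $|\langle a,s\rangle|<d^2q$, and the error $e$ of the sample satisfies
$|e|\le d$ with probability at least $1/2$. So with probability at least
$1/(12d^3)$, both $e'=e$ and $J=\lfloor\langle a,s\rangle/q\rfloor$. In that
event $y=\langle a,s\rangle$, and the census is exactly $(Z,Z')$. The event is
independent of $(Z,Z')$.

Take $f$ from Lemma~\ref{lem:relabel}. Since $0\le f\le n$,
\[
\E_\pi\Rev(\C,\pi D)\ge\E_Df\ge\frac{\E_Ff-ne^{-\Omega(h)}}{12d^3}
\ge\frac{\rho h^{3/2}/24-2}{12d^3}.
\]
The lemma follows because $\rho h^{3/2}\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:public}]
Let $M=\rho h^{3/2}/(300d^3)$. Since $h\ge d^c$ and $c\ge2/\delta$, for large
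$d$ we have
\[
\beta M\ge\frac{h^{1+2\delta}}{600d^3}\ge\frac{hd}{600}\ge20h.
\]
The secret lies in $\{-d,\dots,d\}^d$ with probability $1-o(1)$. Revenues are
at most $n$. For such a secret, Lemma~\ref{lem:pubplanted} therefore implies
that $\Rev(\C,\pi D)\ge M/2$ with probability at least $M/(2n)\ge1/n$. In that
event, $\beta\,\Rev(\C,\pi D)-1\ge9h$. With the null source,
$\Opt(\pi D)\le8h$ by Lemma~\ref{lem:pubnull}. By Lemma~\ref{lem:test}, a
learner would give a distinguisher with advantage $\Omega(1/n)$. Since $n$ is
polynomial in $d$, this contradicts Assumption~\ref{as:lwe}.
\end{proof}

Lemma~\ref{lem:erm} now answers the question of~\cite{MR} for general
single-parameter settings.

\begin{corollary}\label{cor:public}
Under Assumption~\ref{as:lwe}, in the setting of Theorem~\ref{thm:public}, no
$(\rho,1)$-expressive class has both polynomial pseudo-dimension and a
$\beta$-ERM algorithm if $\rho\beta\ge n^{-1/4+\delta}$ for a constant
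$\delta>0$.
\end{corollary}

\section*{Open Questions}

Our results do not cover general matroids, which lie between
Theorems~\ref{thm:upper} and~\ref{thm:dc}. Does every matroid have a class with
all three properties at each fixed error? For a single item, our bounds on the
exponent leave a gap between $\log(1/\eps)$ and $1/\eps$. We also do not know
whether the exponent $1/4$ in Theorem~\ref{thm:public} is the right one, or
whether Theorem~\ref{thm:dc} follows from LWE or from noisy XOR alone.

\end{document}
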